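# ACYCLIC TRUNCATIONS OF MONOTONE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Wiersma obtained a nonlinear acyclic operator by truncating the range of a skew matrix to the unit disc. We ask whether skewness is needed, and we determine all monotone matrices whose truncation to the Euclidean unit ball is acyclic. An invertible, nonsymmetric monotone matrix has an acyclic truncation unless it has positive definite symmetric part and is the orthogonal direct sum of a scalar matrix and a $2\times2$ block with distinct real eigenvalues. For all $n,N\ge2$ we also exhibit an $N$-monotone operator on $\mathbb R^n$ that is nonconstant and has only constant $(N+1)$-monotone summands. Thus no finite order of cyclic monotonicity forces a subdifferential part.

**Key words.** monotone operators, acyclic operators, cyclic monotonicity, Asplund decomposition, zonoids, invariant distributions

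**AMS subject classifications.** 47H05, 52A41, 52A20, 34C05

## 1. Introduction

We work in $\mathbb R^n$ with Euclidean norm $|\cdot|$, closed unit ball $B$, and unit sphere $\mathbb S$. For a closed convex set $C$ we write $P_C$ for the metric projection and $\iota_C$ for the indicator function. Given $N\ge 2$, a mapping $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is *$N$-monotone* if
$$\sum_{i=1}^N\langle x_i^*,x_i-x_{i-1}\rangle\ge0$$
whenever $x_i^*\in T(x_i)$ and $x_0=x_N$. It is *monotone* if this holds for $N=2$, and *cyclically monotone*, or $\omega_0$-monotone, if it holds for all $N$. The continuous cyclically monotone maps $\mathbb R^n\to\mathbb R^n$ are the gradients of differentiable convex functions. We use such standard facts freely; see [11].

Let $T:\mathbb R^n\to\mathbb R^n$ be continuous and monotone. A *summand* of $T$ is a monotone $R:\mathbb R^n\to\mathbb R^n$ for which $T-R$ is monotone. We call $T$ *acyclic* if all its cyclically monotone summands are constant. Asplund [1] proved that every such $T$ is the sum of a convex gradient and an acyclic operator.

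Few acyclic operators are known explicitly. Skew matrices are acyclic. The first nonlinear example is due to Borwein and Wiersma [3], who used a bounded approximant of Fitzpatrick and Phelps [5]. For a monotone matrix $L$ this approximant is
$$\widehat L:=(L^{-1}+\partial\iota_B)^{-1},$$
and we call it the *truncation* of $L$. It is maximal monotone, takes values in $B$, and agrees with $L$ wherever $|Lx|\le1$. In [3] it is shown that $\widehat S$ is acyclic when $S$ is the quarter turn of the plane, and the same is conjectured for all skew matrices. Lee, Ryu, and Yun [7] recently found a trigonometric example, and Shugart [14] showed that sums of acyclic operators need not be acyclic. We also recall a note of Musev and Ribarska [9] on a question from [3]. We have not been able to consult it, so we claim no priority for the skew case below.

The explicit examples of [3, 7] have a nonzero skew Jacobian at the origin, so none of them is even 3-monotone. This suggests two questions. Can a nonconstant acyclic operator be $N$-monotone for large $N$? And for which monotone matrices $L$ is $\widehat L$ acyclic?

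After some preparation in section 2, we answer the first question in section 3: truncating Asplund's rotation by $\pi/N$ gives an $N$-monotone acyclic operator. The same argument covers all skew matrices.

To answer the second question, call a linear map $L$ of a Euclidean space *exceptional* if

- $L+L^T$ is positive definite, and
- $L=L_2\oplus\lambda I$ with respect to a splitting $\Pi\oplus\Pi^\perp$, where $\Pi$ is a plane and $L_2$ has two distinct real eigenvalues.

We allow $\Pi^\perp=\{0\}$. Our main result, Theorem 15, says that *for a nonzero monotone matrix $L$, the truncation $\widehat L$ fails to be acyclic exactly when $L$ is symmetric or its restriction to its range is exceptional.*

A subdifferential summand of $\widehat L$ determines a convex body whose support function solves a linear differential equation. In dimension three the Fourier transform turns this equation into invariance under a quadratic flow on the sphere, which we study in section 4. Section 5 deduces that only the stated exceptions can occur, and section 6 shows that they all do.

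## 2. Truncations and their summands

Whenever $L$ is invertible we write $K:=L^{-1}$.

FACT 1. *Let $L$ be a monotone matrix with range $E$.*

1. *$L|_E$ is an invertible map of $E$, and $\widehat L=\widehat{L|_E}\circ P_E$.*
2. *$\widehat L$ is everywhere defined, single valued, and continuous. It is $N$-monotone if $L$ is.*
3. *If $L$ is invertible, every point is of the form $Ku$ with $u\in B$, or $Ku+tu$ with $u\in\mathbb S$ and $t>0$. In both cases its image under $\widehat L$ is $u$.*

*Proof.* If $Lx=0$, the positive semidefinite matrix $L+L^T$ annihilates $x$. Hence $\ker L=\ker L^T=E^\perp$, which gives (1).

Now let $L$ be invertible. The operator $K+\partial\iota_B$ is maximal monotone with bounded domain, so it is onto. Suppose $Ku+tu=Kv+sv$ with $tu\in\partial\iota_B(u)$ and $sv\in\partial\iota_B(v)$. Pairing with $u-v$ gives $t\langle u,u-v\rangle=s\langle v,v-u\rangle=0$. If $u\neq v$, this forces $t=s=0$ and $Ku=Kv$, which is impossible. So $\widehat L$ is single valued and (3) holds. It is continuous because it is bounded and has closed graph. Finally, sums and inverses preserve $N$-monotonicity. $\square$

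Every summand $R$ of $\widehat L$ is continuous. Indeed, maximal monotone extensions of $R$ and $\widehat L-R$ add up to a monotone extension of $\widehat L$. They are therefore single valued, and hence continuous.

The first part of the next lemma is the known paramonotonicity of 3-monotone operators (see [4]).

LEMMA 1. *Let $L$ be a monotone matrix and let $R$ be a 3-monotone summand of $\widehat L$.*

(i) *If $\widehat Lx=\widehat Ly$, then $Rx=Ry$.*

(ii) *Suppose that $n\geq2$, $L$ is invertible, and $R$ is nonconstant. Let $h$ be the support function of $Z:=\overline{\operatorname{conv}}\operatorname{ran}R$. Then $|\cdot|-h$ is convex, $h(v)+h(-v)>0$ for $v\ne0$, and*
$$R(Ku+tu)=\nabla h(u)\qquad(u\in\mathbb S,\ t\ge0).\tag{2.1}$$

*Proof.* (i) Monotonicity of $R$ and $\widehat L-R$ gives $\langle Rx-Ry,x-y\rangle=0$. The inequality for the cycle $(x,y,z)$ then reduces to $\langle Rz-Rx,z-y\rangle\ge0$. Put $z=y+tv$ and let $t\downarrow0$.

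(ii) By (i), $\operatorname{ran}R=R(KB)$ is compact. Also $\langle R(Ku)-Ry,Ku+tu-y\rangle\ge0$ for $u\in\mathbb S$, $t\geq0$, and all $y$. Letting $t\to\infty$ gives $R(Ku)\in\partial h(u)$. In the same way $u-R(Ku)\in\partial h_1(u)$, where $h_1$ is the support function of $\operatorname{ran}(\widehat L-R)$.

Pairing with $u$ shows that $h+h_1=|\cdot|$. So $h$ is differentiable off the origin and (2.1) holds. If $h(v)+h(-v)=0$ for some $v\neq 0$, then $Z=\partial h(v)$ is a single point and $R$ is constant. $\square$

In the setting of (ii), convexity of $h$ and $|\cdot|-h$ shows that the distributional Hessian $H:=\nabla^2h$ on $\mathbb R^n$ is a locally integrable function, with
$$0\le H(u)\le |u|^{-1}I\quad\text{almost everywhere}.\tag{2.2}$$

Part (i) also disposes of singular matrices. It gives $R=R\circ P_E$, and monotonicity then forces $R-R(0)$ to take values in $E$. Up to constants, the 3-monotone summands of $\widehat L$ are thus those of $\widehat{L|_E}$, composed with $P_E$.

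PROPOSITION 2 (averaging). *Let $n\ge2$ and $3\le N\le\omega_0$, and let $L$ be invertible and monotone. If $\widehat L$ has a nonconstant $N$-monotone summand, then there is a symmetric positive definite $M$ such that $ML$ is $N$-monotone and $L-ML$ is monotone.*

*Proof.* Let $R$ be the summand and put $\bar R(y):=(\operatorname{vol}B)^{-1}\int_BR(Ku+y)\,du$. This average of translates is $N$-monotone. Since $\bar R(Kv)$ is the mean of the continuous map $R\circ K$ over $B+v$, it is differentiable at $v=0$. By (2.1) its derivative there is
$$M:=\frac1{\operatorname{vol}B}\int_{\mathbb S}\nabla h(u)\,u^T\,du=\frac1{\operatorname{vol}B}\int_BH(u)\,du .$$
Hence $D\bar R(0)=ML$ is $N$-monotone. The same computation for $\widehat L-R$ shows that $(I-M)L$ is monotone.

The matrix $M$ is symmetric and positive semidefinite. If $\langle Mv,v\rangle=0$, then $\partial_v^2h=0$ on $\mathbb R^n$ by homogeneity. So $h(v)+h(-v)=0$, and $v=0$. $\square$

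## 3. Acyclic operators of every order

The eigenvalues of an $N$-monotone matrix lie in the sector $|\arg\lambda|\le\pi/N$, and this persists after multiplication by a positive definite matrix; see Shiu [13]. Proposition 2 transfers the restriction to nonlinear summands. We include the short computation.

THEOREM 3 (spectral obstruction). *Let $N\ge3$, and let $L$ be a monotone matrix with an eigenvalue $\lambda\ne0$ such that $|\arg\lambda|>\pi/N$. Then every $N$-monotone summand of $\widehat L$ is constant.*

*Proof.* We may assume that $L$ is invertible and, after conjugating, that $-\pi/2\le\arg\lambda<-\pi/N$. Suppose there is a nonconstant $N$-monotone summand, and take $M$ from Proposition 2. Let $\zeta\in\mathbb C^n$ be an eigenvector for $\lambda$ and put $x_j:=\operatorname{Re}(e^{2\pi ij/N}\zeta)$. Then
$$\sum_{j=1}^N\langle MLx_j,x_j-x_{j-1}\rangle=\frac N2\,\zeta^*M\zeta\;\operatorname{Re}\big(\lambda(1-e^{2\pi i/N})\big).$$
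The last factor equals $2|\lambda|\sin(\pi/N)\sin(\arg\lambda+\pi/N)$, which is negative. This contradicts the $N$-monotonicity of $ML$. $\square$

In particular, the conjecture of [3, section 5] holds in a stronger form.

COROLLARY 4 (skew matrices). *If $S$ is a skew matrix, then every 3-monotone summand of $\widehat S$ is constant. In particular, $\widehat S$ is acyclic.*

*Proof.* The case $S=0$ follows from Lemma 1(i). Otherwise $S$ has a nonzero imaginary eigenvalue. $\square$

Let $T_N$ be the rotation of the plane by $\pi/N$. Asplund showed that it is $N$-monotone [1, 2].

THEOREM 5 (acyclicity at every order). *Let $n,N\ge2$ and $L:=T_N\oplus I_{n-2}$. Then $\widehat L$ is nonconstant and $N$-monotone, and all its $(N+1)$-monotone summands are constant. In particular, it is acyclic. Moreover, $|\widehat L-P_B|\le\pi/N$ everywhere. For $N\ge3$, $\widehat L$ is Lipschitz on $\mathbb R^n$ and strongly monotone on $B$.*

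*Proof.* The first assertions follow from Fact 1 and Theorem 3. If $u=\widehat Lx$, then $u=P_B(x+u-Ku)$, so $|u-P_Bx|\le|u-Ku|\le\pi/N$. For $N\ge3$ both $K$ and $L$ are strongly monotone. So $(K+\partial\iota_B)^{-1}$ is Lipschitz, and it equals $L$ on $B$. $\square$

For $n=2$, in complex notation with $\alpha=\pi/N$, this operator is
$$\widehat{T_N}(z)=\begin{cases}e^{i\alpha}z,&|z|\le1,\\[2pt] \Big(\sqrt{|z|^2-\sin^2\alpha}+i\sin\alpha\Big)\dfrac{z}{|z|^2},&|z|>1.\end{cases}$$
The case $N=2$ is the example of [3]. As $N\to\infty$ these acyclic operators converge uniformly to the convex gradient $P_B$.

Theorem 3 says nothing when the spectrum is real. For that case we need some dynamics.

## 4. A flow on the sphere

Throughout this section $n=3$, and $A$ is a matrix with real eigenvalues $\mu_1<\mu_2<\mu_3$ and unit eigenvectors $\tau_1,\tau_2,\tau_3$. *We assume that $A$ and $A^T$ have no common eigenvector.* Let $\varphi_t$ be the flow on $\mathbb S$ of
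$$X(\tau):=\tau\times A\tau .$$
The zeros of $X$ are the points $\pm\tau_i$. The antipodal map sends orbits to orbits and reverses time.

We use the Poincaré–Bendixson theorem in the following form [10]. Each $\alpha$- or $\omega$-limit set is a zero, a closed orbit, or a union of zeros and of orbits tending to those zeros in both time directions.

Llibre and Pessoa [8] studied quadratic fields on the sphere and showed that they can have limit cycles. The exclusion of centers in the next lemma is contained in their Theorem 2; we verify it in our coordinates.

LEMMA 6. *The points $\pm\tau_2$ are hyperbolic saddles. Each of the other four zeros has index $1$ and attracts a neighborhood in one direction of time. It is either hyperbolic or a weak focus, that is, a focus whose linearization has nonzero imaginary eigenvalues.*

*Proof.* At a zero $\tau_0$ with eigenvalue $\mu_i$, the linearization is $v\mapsto\tau_0\times A'v$, where $A'$ is the compression of $A-\mu_iI$ to $\tau_0^\perp$. Its determinant is $\prod_{j\ne i}(\mu_j-\mu_i)$. So only the case of $i\ne2$ and zero trace needs attention.

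In that case $A'$ is symmetric and definite. Replacing $A$ by $\pm(A-\mu_iI)$ and rotating coordinates, we may assume that $\tau_0=e_1$ and
$$A=\begin{pmatrix}0&b&0\\0&p&r\\0&r&q\end{pmatrix},\qquad Q(\theta):=p\cos^2\theta+r\sin2\theta+q\sin^2\theta>0 .$$
We have $br\ne0$, since otherwise $e_1$ or $e_3$ is a common eigenvector of $A$ and $A^T$.

Write $\tau=(\cos\phi,\sin\phi\cos\theta,\sin\phi\sin\theta)$ and $s=\tan\phi$. Orbits satisfy $\langle A\tau,d\tau\rangle=0$, that is,
$$\frac{ds}{d\theta}=-\frac{s(1+s^2)Q'}{2(Q-bs\cos\theta)} .$$
For $v:=s\sqrt Q$ this becomes
$$\frac{dv}{d\theta}=-\frac{Q'}{2Q}\Big[bQ^{-3/2}\cos\theta\;v^2+\big(Q^{-1}+b^2Q^{-3}\cos^2\theta\big)v^3\Big]+O(v^4).$$
The coefficient of $v^2$ changes sign under $\theta\mapsto\theta+\pi$, so it has mean zero. The return map is therefore $v\mapsto v+cv^3+O(v^4)$, where
$$c=-\frac{b^2}2\int_0^{2\pi}Q'Q^{-4}\cos^2\theta\,d\theta=\frac{b^2}{12}\int_0^{2\pi}\big(Q(\theta)^{-3}-Q(-\theta)^{-3}\big)\sin2\theta\,d\theta .$$
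Since $Q(\theta)-Q(-\theta)=2r\sin2\theta$, the last integrand has the sign of $-r$ almost everywhere. So $c\ne0$. $\square$

Let $\Sigma$ be the great circle through $\tau_1$ and $\tau_3$. By a *loop* we mean either a closed orbit, or a Jordan curve made of an orbit arc and a short transversal segment that misses $\Sigma$.

LEMMA 7. *If a loop $J$ is disjoint from $-J$, then it bounds a disc that contains exactly one zero of $X$, and this zero is not a saddle.*

*Proof.* Let $D$ be the open disc bounded by $J$ that misses $-J$. Then $-D$ either misses $D$ or contains $\overline D$. The latter is impossible because $D$ and $-D$ have equal area. So $D$ contains at most one zero from each antipodal pair.

The indices in $D$ sum to $1$, since $J$ is an orbit or can be perturbed to a closed transversal. If the lemma fails, we may therefore choose signs so that $\tau_1,\tau_3\in D$ and $-\tau_1,-\tau_3\notin D$.

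On $\Sigma$ we have
$$X(x\tau_1+y\tau_3)=(\mu_3-\mu_1)\,xy\;\tau_1\times\tau_3 .$$
Thus the flow crosses each of the four open arcs between zeros in a fixed direction. Along $\Sigma$, consecutive crossings by the Jordan curve $J$ have opposite directions. So each arc is crossed at most once, and it is crossed exactly when just one of its endpoints lies in $D$. Hence there are exactly two crossings. Both have $xy<0$ and so have the same direction, a contradiction. $\square$

LEMMA 8. *There are at most countably many closed orbits. For every orbit, at least one of its two limit sets is a zero or a closed orbit.*

*Proof.* Let $\gamma$ be a closed orbit. Then $\gamma\ne-\gamma$, because an orientation reversing homeomorphism of a circle has a fixed point. By Lemma 7, $\gamma$ bounds a disc $D$ whose only zero $\tau_0$ is not a saddle.

Suppose that closed orbits accumulate on $\gamma$. Its return map is analytic, hence the identity. So $\gamma$ lies in the interior $\mathcal A$ of the union of all closed orbits. By Lemma 6 a neighborhood of $\tau_0$ misses $\mathcal A$. Thus $D\cap\partial\mathcal A$ is a nonempty compact invariant set without zeros, and it contains a closed orbit $\gamma'$. Closed orbits accumulate on $\gamma'$, so $\gamma'\subset\mathcal A$ as before, a contradiction. Hence closed orbits are isolated, and there are at most countably many.

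Now suppose that neither limit set of an orbit $\gamma$ is a zero or a closed orbit. Then each contains a zero, which must be a saddle by Lemma 6. Take a short transversal that misses $\Sigma$ and passes through a regular point of $\Gamma:=\omega(\gamma)$. Two consecutive intersections of $\gamma$ with it determine a loop $J$. This loop separates the past of $\gamma$ from its future, so each side of $J$ contains a saddle.

In particular, $\Gamma$ contains only one saddle, and it consists of that saddle and orbits homoclinic to it. Hence $\Gamma\cap(-\Gamma)=\emptyset$. For sufficiently late intersections, $J$ is so close to $\Gamma$ that $J\cap(-J)=\emptyset$. This contradicts Lemma 7. $\square$

Write $\mathcal H^s$ for the $L^2$ Sobolev space of order $s$, with norm $\|\cdot\|_s$. Recall that $\|\chi\|_{1/2}^2\le\|\chi\|_0\|\chi\|_1$.

PROPOSITION 9 (invariant distributions). *Under the assumptions of this section, if $\rho\in\mathcal H^{-1/2}(\mathbb S)$ and $\operatorname{div}(\rho X)=0$, then $\rho=0$.*

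*Proof.* The equation gives $\langle\rho,\chi\circ\varphi_t\rangle=\langle\rho,\chi\rangle$ for smooth $\chi$, so $\operatorname{supp}\rho$ is a union of orbits.

Consider a flow box with coordinates $(s,\theta)$ in which $X=m\,\partial_\theta$ and $m>0$. A test function whose time integral vanishes on each orbit segment has the form $X\chi$, so $\rho$ annihilates it. Hence $\rho$ is determined in the box by the *flux*
$$\rho_0(\beta):=\langle\rho,m\,\beta(s)\eta(\theta)\rangle ,$$
where $\eta$ is a fixed bump function of integral $1$. The flux is locally in $\mathcal H^{-1/2}(\mathbb R)$. The same observation, applied in a long flow box, shows that the flux is preserved by return maps.

*Step 1: $\rho$ vanishes on the basin of a hyperbolic sink or source.* Reversing time if necessary, let $\chi$ be supported in the basin of a sink $\tau_0$, and put $\chi_t:=\chi\circ\varphi_{-t}$. Orbits from $\operatorname{supp}\chi$ converge to $\tau_0$ at a uniform exponential rate. So on that set $\varepsilon_t:=\sup\|D\varphi_t\|\to0$, and $\det D\varphi_t$ is uniformly comparable to $d_t:=e^{t\operatorname{div}X(\tau_0)}$.

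In two dimensions $\|D\varphi_t^{-1}\|=\|D\varphi_t\|/\det D\varphi_t$. Therefore
$$\|\chi_t\|_0^2\le Cd_t,\qquad\|\nabla\chi_t\|_0^2\le C\varepsilon_t^2/d_t .$$
Hence $\|\chi_t\|_{1/2}\to0$, and $\langle\rho,\chi\rangle=\lim\langle\rho,\chi_t\rangle=0$.

*Step 2: $\rho$ vanishes near any orbit that spirals to a closed orbit or a weak focus.* We may assume that the orbit does so in forward time. Choose a transversal with parameter $s>0$ that ends at the limit set when $s=0$. Its return map $\sigma$ is smooth up to $s=0$, with $\sigma'>0$. For a weak focus we use a polar ray, and then $\sigma'(0)=1$.

In an adjoining flow box, which is a polar sector for the focus, $m$ is smooth up to $s=0$. The metric there is comparable to $ds^2+\ell(s)^2d\theta^2$, where $\ell(s)=1$ for the closed orbit and $\ell(s)=s$ for the focus.

Let $I_0$ be a short interval about a point of the given orbit, so that the intervals $I_j:=\sigma^j(I_0)$ are disjoint. On $I_j$ the function $\ell$ is uniformly comparable to a constant $\ell_j$, and $|I_j|\le C\ell_j$. The oscillation of $\log(\sigma^j)'$ on $I_0$ is at most $C\sum_i|I_i|<\infty$; this is Denjoy's distortion estimate. So for $\beta\in C_c^\infty(I_0)$ the functions $\beta_j:=\beta\circ\sigma^{-j}$ satisfy $|\beta_j'|\le C/|I_j|$. For $\chi_j:=m\beta_j\eta$ we obtain
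$$\|\chi_j\|_0^2\le C\ell_j|I_j|,\qquad\|\chi_j\|_1^2\le C\ell_j/|I_j| .$$
Thus $(\chi_j)$ is bounded in $\mathcal H^{1/2}$ and tends to $0$ in $L^2$, so it tends to $0$ weakly in $\mathcal H^{1/2}$. Hence $\rho_0(\beta)=\lim\langle\rho,\chi_j\rangle=0$.

*Step 3.* By Lemmas 6 and 8 and the first two steps, $\operatorname{supp}\rho$ consists of zeros, saddle separatrices, and closed orbits. These are countably many orbits, so every flux has countable closed support. A nonzero flux would therefore have an isolated point in its support. But $\mathcal H^{-1/2}(\mathbb R)$ contains no nonzero distribution supported at a point. So all fluxes vanish, and $\rho$ is supported on the six zeros. As $\mathcal H^{-1/2}(\mathbb S)$ contains no nonzero distribution with finite support either, $\rho=0$. $\square$

## 5. Necessary conditions

In this section $n\ge2$, $L$ is invertible and monotone, and $\widehat L$ has a nonconstant summand $\nabla g$ with $g$ convex. Let $h$ and $H$ be as in section 2.

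By (2.1), the restriction to $\mathbb S$ of the 1-form $\langle\nabla h(u),K\,du\rangle$ is the differential of $g\circ K$. This restriction is Lipschitz and closed. By homogeneity, for almost every $u\in\mathbb R^n$,
$$\Omega_u(v,w):=\langle H(u)v,Kw\rangle-\langle H(u)w,Kv\rangle=0\qquad\text{for all }v,w\perp u .\tag{5.1}$$
Equivalently, $\vartheta\wedge\Omega=0$, where $\vartheta:=\langle u,du\rangle$.

LEMMA 10. *Among three real eigenvectors of $K$ with distinct eigenvalues, one is orthogonal to the other two.*

*Proof.* Their span is invariant under $K$. The restriction of $h$ to it is not linear, and the derivations of (2.2) and (5.1) apply to this restriction. So we may assume that $n=3$.

With $A:=K^T$, equation (5.1) reads $\langle u,\nabla\times A\nabla h\rangle=0$ on $\mathbb R^3$. Taking Fourier transforms gives
$$\operatorname{div}\big((\mathcal Fh)\;\tau\times A\tau\big)=0 .$$

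By (2.2), $\Delta h=|u|^{-1}f(u/|u|)$ with $0\ne f\in L^2(\mathbb S)$. For a spherical harmonic $Y$ of degree $j$, the Fourier transform of $|u|^{-1}Y(u/|u|)$ is a fixed nonzero constant times
$$i^{-j}\,\frac{\Gamma(j/2+1)}{\Gamma(j/2+1/2)}\;|\tau|^{-2}Y(\tau/|\tau|);$$
see [15, Chapter IV, Theorem 4.1]. These multipliers are nonzero and $O((1+j)^{1/2})$. So off the origin $\mathcal Fh=|\tau|^{-4}\rho(\tau/|\tau|)$, with $0\ne\rho\in\mathcal H^{-1/2}(\mathbb S)$.

The field $X=\tau\times A\tau$ is homogeneous and tangent to spheres, so $\operatorname{div}(\rho X)=0$ on $\mathbb S$. By Proposition 9, $K$ and $K^T$ have a common eigenvector. It is a multiple of one of the three given vectors. Its orthogonal complement is invariant under $K$, and so contains the other two. $\square$

LEMMA 11. *Let $a_1,\dots,a_4$ be real eigenvectors of $K$ with eigenvalues $\mu_1,\dots,\mu_4$. Suppose that $\{a_1,a_2\}\perp\{a_3,a_4\}$, $\mu_1\ne\mu_2$, and $\langle a_1,a_2\rangle\ne0$. Then $\mu_3=\mu_4$.*

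*Proof.* On forms with distribution coefficients define $d_K:=\sum_i du_i\wedge\partial_{Ke_i}$. This antiderivation anticommutes with $d$ and has square zero. Since $\Omega=d\,d_Kh$, we get $d_K\Omega=0$. Applying $d_K$ to $\vartheta\wedge\Omega=0$ therefore gives $W\wedge\Omega=0$, where
$$W(v,w):=d_K\vartheta(v,w)=\langle Kv,w\rangle-\langle Kw,v\rangle .$$
Evaluating on $(a_1,a_2,a_3,a_4)$ and using orthogonality, we find
$$W(a_1,a_2)\,\Omega(a_3,a_4)+W(a_3,a_4)\,\Omega(a_1,a_2)=0.\tag{5.2}$$
Here $W(a_1,a_2)=(\mu_1-\mu_2)\langle a_1,a_2\rangle\ne0$.

Suppose that $\mu_3\ne\mu_4$, and let $V:=\operatorname{span}\{a_3,a_4\}$. Evaluating $\vartheta\wedge\Omega=0$ on $(u,a_1,a_2)$ gives
$$|u|^2\,\Omega_u(a_1,a_2)=\langle u,a_1\rangle\,\Omega_u(u,a_2)-\langle u,a_2\rangle\,\Omega_u(u,a_1).$$
By (2.2) the right side is $O(\operatorname{dist}(u,V))$. Since $\Omega(a_3,a_4)=(\mu_4-\mu_3)\,\partial_{a_3}\partial_{a_4}h$, equation (5.2) yields
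$$|\partial_{a_3}\partial_{a_4}h(u)|\le C\operatorname{dist}(u,V)/|u|^2\quad\text{almost everywhere}.$$

Integrate this over small translates of a parallelogram in $V\setminus\{0\}$ with sides parallel to $a_3$ and $a_4$. In the limit, the mixed second difference of $h$ over the parallelogram is zero. By continuity this remains true when a vertex is at the origin, so $h(a_3+ta_4)=h(a_3)+h(ta_4)$ for all real $t$. As $h$ is differentiable at $a_3$, we get $h(a_4)+h(-a_4)=0$. This contradicts Lemma 1. $\square$

PROPOSITION 12. *Let $n\geq 2$ and let $L$ be invertible and monotone. If $\widehat L$ is not acyclic, then $L$ is symmetric or exceptional.*

*Proof.* Apply Proposition 2 with $N=\omega_0$. The invertible matrix $ML$ is cyclically monotone, hence symmetric and positive definite. So $L+L^T\ge2ML$ is positive definite. Also $L=M^{-1}(ML)$ is diagonalizable over $\mathbb R$, being a product of two symmetric positive definite matrices.

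If $L$ is not symmetric, two distinct eigenspaces $E_1,E_2$ of $K$ are not orthogonal. Choose unit vectors $a_i\in E_i$ that maximize $\langle a_1,a_2\rangle$, and let $\Pi$ be their span. By maximality, $E_1\cap a_1^\perp$ and $E_2\cap a_2^\perp$ are orthogonal to $\Pi$. By Lemma 10, so is every other eigenspace. Counting dimensions, we see that $\Pi^\perp$ is spanned by eigenvectors. By Lemma 11 they all have the same eigenvalue. $\square$

## 6. The exceptional matrices

We now construct subdifferential summands. The first lemma reduces the task to an inequality on the sphere. Its first half adapts the conjugation argument used for smooth convex interpolation in [16].

LEMMA 13. *Let $n\ge2$ and let $K+K^T$ be positive definite. Let $h$ be a finite sublinear function that is not linear and is $C^2$ off the origin, and put $G:=\nabla h$. Suppose there are $\delta>0$ and a continuous $k:\mathbb S\to\mathbb R$ such that*
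$$\Lambda(u,v):=k(v)-k(u)-\langle(K-\delta I)u,\,G(v)-G(u)\rangle\ge0\qquad(u,v\in\mathbb S).\tag{6.1}$$
*Then $\widehat L$ is not acyclic.*

*Proof.* Let $Z$ be the compact convex set with support function $h$. Put $H:=\nabla^2h$ and $r:=\max_{\mathbb S}\|H\|$. Then $r|\cdot|-h$ is convex, which gives $Z\subset G(u)-ru+rB$ for $u\in\mathbb S$. That is,
$$|z-G(u)|^2\le2r\langle u,G(u)-z\rangle\qquad(z\in Z).$$
Define
$$f_u(z):=k(u)+\langle Ku,z-G(u)\rangle+\frac{\delta}{2r}|z-G(u)|^2,\qquad f:=\iota_Z+\max_{u\in\mathbb S}f_u .$$
By (6.1), $f_u(G(v))\le k(v)=f_v(G(v))$. Hence $Kv+tv\in\partial f(G(v))$ for $t\ge0$. Since $f$ is strongly convex, its conjugate $g$ has a Lipschitz gradient. Moreover $\nabla g(Kv+tv)=G(v)$, so $\nabla g$ is nonconstant.

Choose $c>0$ with $\langle Kv,v\rangle\ge c|v|^2$ for all $v$. Outside $KB$ we use the smooth coordinates $x=Ku+tu$, with $u\in\mathbb S$ and $t>0$. A tangent vector has the form $\dot x=(K+tI)\dot u+\dot t\,u$ with $\dot u\perp u$. Since $H(u)u=0$,
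$$\langle D\widehat L\,\dot x,\dot x\rangle=\langle\dot u,(K+tI)\dot u\rangle\ge(c+t)|\dot u|^2,$$
$$\langle\nabla^2g\,\dot x,\dot x\rangle=\langle H(u)\dot u,(K+tI)\dot u\rangle\le r(\|K\|+t)|\dot u|^2 .$$
Inside $KB$, the Jacobian $D\widehat L=L$ has positive definite symmetric part and $\nabla^2g$ is bounded. So for small $\varepsilon>0$ the Lipschitz map $\widehat L-\varepsilon\nabla g$ has a monotone Jacobian almost everywhere. It is therefore monotone. $\square$

Lemma 10 suggests prescribing the Fourier transform of $h$. This amounts to taking $Z$ to be a zonoid (see [6, 12]), with a density adapted to $K$.

PROPOSITION 14. *If $L$ is exceptional, then $\widehat L$ is not acyclic.*

*Proof.* The matrix $K$ is also exceptional. Write $K=K_2\oplus\mu I$ on $\Pi\oplus\Pi^\perp$, where $\mu>0$ and $K_2$ has eigenvalues $0<\mu_1<\mu_2$. If $n=2$, choose any $\mu>\mu_1$. There are two cases.

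- In Case I, $\mu>\mu_1$, and we put $\mu_0:=\mu_1$.
- In Case II, $\mu\le\mu_1$, and we put $\mu_0:=\mu_2$.

Let $\tau_0\in\Pi$ be a unit eigenvector of $A:=K^T$ for $\mu_0$.

*The zonoid.* The form $\langle(A-\mu I)\tau,d\tau\rangle$ involves only the two coordinates in $\Pi$, and it does not vanish at $\tau_0$. So it has a local integrating factor. That is, near $\tau_0$ there are smooth functions $F$ and $m>0$ of $P_\Pi\tau$ with $\nabla F=m(A-\mu I)\tau$ and $F(\tau_0)=0$.

On $\mathbb S$, the point $\tau_0$ is critical for $F$. The Hessian there is $m(\tau_0)$ times the compression of $A-\mu_0I$ to $\tau_0^\perp$. It is positive definite in Case I and negative definite in Case II.

For small $\varepsilon>0$ let $O$ be the component of $\{|F|<\varepsilon\}\cap\mathbb S$ that contains $\tau_0$. On $O$ put
$$\rho:=3m(\varepsilon-|F|)^2,\qquad\Phi:=\mp(\varepsilon-|F|)^3,$$
with the minus sign in Case I and the plus sign in Case II. Extend both functions by zero. The tangential gradient of $\Phi$ is then
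$$\nabla_{\mathbb S}\Phi=\rho\,\big(A\tau-\langle A\tau,\tau\rangle\tau\big).\tag{6.2}$$
Define
$$h(u):=\int_{\mathbb S}|\langle u,\tau\rangle|\,\rho\,d\tau,\qquad k(u):=-2\int_{\mathbb S\cap u^\perp}\Phi .$$
Then $h$ is sublinear, not linear, and $C^2$ off the origin. For $u\in\mathbb S$,
$$G(u)=\int_{\mathbb S}\operatorname{sgn}\langle u,\tau\rangle\,\tau\,\rho\,d\tau,\qquad H(u)=2\int_{\mathbb S\cap u^\perp}\tau\tau^T\rho .$$

The tangent field $\tau\mapsto u-\langle u,\tau\rangle\tau$ has divergence $-(n-1)\langle u,\tau\rangle$. Integrating by parts on the two hemispheres bounded by $v^\perp$ gives
$$\int_{\mathbb S}\operatorname{sgn}\langle v,\tau\rangle\,\langle u,\nabla_{\mathbb S}\Phi\rangle=(n-1)\int_{\mathbb S}\operatorname{sgn}\langle v,\tau\rangle\,\langle u,\tau\rangle\,\Phi+\langle u,v\rangle k(v).$$
Combining this with (6.2), we obtain for every $\delta$ the identity
$$\Lambda(u,v)=(1-\langle u,v\rangle)\,k(v)+\int_{\mathbb S}\big(|\langle u,\tau\rangle|-\operatorname{sgn}\langle v,\tau\rangle\,\langle u,\tau\rangle\big)\,\psi\,d\tau,\tag{6.3}$$
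where $\psi:=(\langle A\tau,\tau\rangle-\delta)\rho+(n-1)\Phi$. It remains to choose $\delta>0$ so that $\Lambda\ge0$.

*Case I.* Take $\delta=\mu_1/2$. Since $\Phi\le0$, we have $k\ge0$. Since $|\Phi|\le C\varepsilon\rho$ and $\langle A\tau_0,\tau_0\rangle=\mu_1$, we have $\psi\ge0$ for small $\varepsilon$. So (6.3) gives (6.1).

*Case II.* Here $n\ge3$ and $k\le0$. Take $\delta=\mu$ and put $K':=K-\mu I$, which has range in $\Pi$. By (6.3), $\Lambda(u,v)=O(|u-v|^2)$. So on $\mathbb S$,
$$dk=\langle K'u,dG\rangle=\langle Ku,dG\rangle .$$
In particular $\langle G,K\,du\rangle$ is exact on $\mathbb S$, and (5.1) holds for this $h$.

Let $U:=\{u\in\mathbb S: u^\perp\cap O\ne\emptyset\}$. For $u\in U$, the matrix $H(u)$ is positive definite on $u^\perp$. The complement of $U$ consists of two disjoint closed, spherically convex caps $\pm C$. On these caps $k=0$ and $G=\pm z_0$, where $z_0:=\int\tau\rho\,d\tau\in\Pi$. Thus the body $Z$ with support function $h$ is strictly convex. Away from $\pm z_0$ its boundary is a $C^2$ hypersurface, whose Gauss map is the inverse of $G|_U$.

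The body $Z$ and the function $k$ are invariant under all orthogonal maps that fix $\Pi$ pointwise. Fix a unit vector $e\perp\Pi$. The part of $\partial Z$ in $\Pi+(0,\infty)e$ is then a graph over the relative interior of $Z\cap\Pi$. Let $u(z)$ be its unit normal above $z$. These normals fill $U_+:=U\cap(\Pi+(0,\infty)e)$.

The function $\kappa(z):=k(u(z))$ has gradient $K'u(z)$. With $\dot u:=Du(z)\dot z$, we get
$$\langle\nabla^2\kappa\,\dot z,\dot z\rangle=\langle K'\dot u,H(u)\dot u\rangle .\tag{6.4}$$
By (5.1), the compression of $K'$ to $u^\perp$ is self-adjoint for the inner product defined by $H(u)$. So its eigenvalues are real, and (6.4) is nonnegative if they are nonnegative.

The nonzero eigenvalues are those of the $2\times2$ matrix $(K_2-\mu I)(I-ww^T)$, where $w:=P_\Pi u$. Its determinant is
$$(\mu_1-\mu)(\mu_2-\mu)(1-|w|^2)\ge0 .$$
If $u\perp\tau_0$, then $K_2w=\mu_1w$, and its trace is
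$$\mu_2-\mu+(\mu_1-\mu)(1-|w|^2)\ge\mu_2-\mu>0 .$$
As $\varepsilon\to0$ the set $U$ shrinks to $\mathbb S\cap\tau_0^\perp$. So for small $\varepsilon$ the trace is positive on all of $U$, and $\kappa$ is convex.

Convexity of $\kappa$ is exactly (6.1) for $u,v\in U_+$. The function $\Lambda$ is unchanged when either argument is moved by an orthogonal map that fixes $\Pi$ pointwise. By this and continuity, (6.1) holds for $u,v\in\overline U$. It extends to all $v$, since $G$ and $k$ are constant on each cap.

Finally, for $u\in\pm C$ we must show that
$$\langle K'u,\pm z_0-G(v)\rangle\ge-k(v).$$
This is already known on the boundary of the cap. Every point of the cap is a convex combination of boundary points multiplied by a factor of at least $1$. Since $-k(v)\ge0$, the inequality persists.

In both cases Lemma 13 completes the proof. $\square$

THEOREM 15 (classification). *Let $L$ be a nonzero monotone matrix. Then the following are equivalent:*

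1. *$\widehat L$ is not acyclic;*
2. *$L$ is symmetric, or the restriction of $L$ to its range is exceptional.*

*Proof.* By the remark after Lemma 1 we may assume that $L$ is invertible. If $L$ is symmetric, which includes the case $n=1$, then $\widehat L$ is itself nonconstant and cyclically monotone. Otherwise apply Propositions 12 and 14. $\square$

COROLLARY 16 (typical matrices). *Let $n\ge3$. If a monotone matrix $L$ has no real eigenvector in common with $L^T$, then $\widehat L$ is acyclic. This holds for all monotone matrices outside a closed set of measure zero.*

*Proof.* For $n\geq3$, a monotone matrix that is singular, symmetric, or exceptional shares a real eigenvector with its transpose. The matrices that share one form a closed set of dimension at most $n^2-n+1$. $\square$

*Example* 17. Let
$$L_2:=\begin{pmatrix}1&1\\0&2\end{pmatrix},\qquad L_\varepsilon:=\begin{pmatrix}1&\varepsilon&0\\0&2&\varepsilon\\0&0&3\end{pmatrix}\quad(0<\varepsilon\le1).$$
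The truncations of $L_2$, $L_2\oplus(3)$, and $L_2\oplus\operatorname{diag}(3,3)$ have nonconstant subdifferential summands. The truncation of $L_2\oplus\operatorname{diag}(3,4)$ is acyclic.

The truncation of $L_\varepsilon$ is acyclic as well. Indeed, $\ker(L_\varepsilon-L_\varepsilon^T)$ is spanned by $(1,0,1)$, which is not an eigenvector, so Corollary 16 applies. Since $L_\varepsilon$ is similar to $L_2\oplus(3)$, the spectrum alone does not decide acyclicity in dimension three.

## 7. Conclusion

An acyclic operator need not resemble a skew matrix. It can be $N$-monotone for any prescribed $N$, strongly monotone on a ball, and uniformly close to a convex gradient. For truncations the obstruction is global: a subdifferential summand must be constant along the rays $Ku+tu$, and its values there must fit together into an exact form on the sphere. In dimension at least three, a nonconstant summand can do this only for a null set of matrices.

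Three questions remain. (1) For finite $N\geq3$, exactly which truncations have a nonconstant $N$-monotone summand? Proposition 2 gives a necessary condition. (2) How does Theorem 15 change when $B$ is replaced by another convex body? (3) For $n\ge3$, is the truncation of a typical smooth, strongly monotone nonlinear operator acyclic?

## REFERENCES

[1] E. ASPLUND, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math., 18 (1970), pp. 1–9.

[2] S. BARTZ, H. H. BAUSCHKE, J. M. BORWEIN, S. REICH, AND X. WANG, *Fitzpatrick functions, cyclic monotonicity, and Rockafellar's antiderivative*, Nonlinear Anal., 66 (2007), pp. 1198–1223.

[3] J. BORWEIN AND H. WIERSMA, *Asplund decomposition of monotone operators*, SIAM J. Optim., 18 (2007), pp. 946–960.

[4] M. EDWARDS, *Five classes of monotone linear relations and operators*, arXiv:1211.1048, 2012.

[5] S. FITZPATRICK AND R. R. PHELPS, *Bounded approximants to monotone operators on Banach spaces*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 9 (1992), pp. 573–595.

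[6] A. KOLDOBSKY, *Fourier Analysis in Convex Geometry*, AMS, Providence, RI, 2005.

[7] J. LEE, E. K. RYU, AND C. YUN, *Nesterov acceleration with operator decomposition*, arXiv:2604.11105, 2026.

[8] J. LLIBRE AND C. PESSOA, *Phase portraits for quadratic homogeneous polynomial vector fields on $\mathbb S^2$*, arXiv:0810.2754, 2008.

[9] B. MUSEV AND N. RIBARSKA, *On a question of J. Borwein and H. Wiersma* (cited from memory).

[10] L. PERKO, *Differential Equations and Dynamical Systems*, 3rd ed., Springer-Verlag, New York, 2001.

[11] R. T. ROCKAFELLAR AND R. J.-B. WETS, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[12] R. SCHNEIDER, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge, 2014.

[13] E. S. W. SHIU, *Cyclically monotone linear operators*, Proc. Amer. Math. Soc., 59 (1976), pp. 127–132.

[14] H. SHUGART, *Acyclic monotone operators are not closed under addition*, arXiv:2604.22570, 2026.

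[15] E. M. STEIN AND G. WEISS, *Introduction to Fourier Analysis on Euclidean Spaces*, Princeton University Press, Princeton, NJ, 1971.

[16] A. B. TAYLOR, J. M. HENDRICKX, AND F. GLINEUR, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.
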